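# Differentially Private Aggregation and Universal Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with $N$ experts under a mixable loss when the learner's weights must be differentially private. Without privacy the regret is $O(\log N)$, but known private bounds grow as $\sqrt T$ unless the best expert has small loss. We present PrivateAggregation, whose regret on every fixed sequence of bounded losses is $\tilde O(\log^{3/2}N/\varepsilon)$ under $(\varepsilon,\delta)$-privacy and $\tilde O(\log^{2}N/\varepsilon)$ under pure privacy. Here $\tilde O$ hides powers of $\log T$ and $\log(1/\delta)$, but not of $\log N$. We prove that both exponents are optimal. The same algorithm gives a polynomial-time $(\varepsilon,\delta)$-private portfolio on $d$ assets with regret $\tilde O(d^{3/2}/\varepsilon)$, with no assumption on the price relatives.

## 1 Introduction

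In online aggregation, a learner repeatedly combines the advice of a class of experts and tries to do as well as the best of them. Under a mixable loss, such as the squared or logarithmic loss, it can do so with regret independent of the horizon $T$ [1]. The same principle underlies Cover's universal portfolio [2], which has regret $O(d\log T)$ in any market with $d$ assets.

The losses often describe individuals. A lender may combine many default-risk forecasts and update its weights after each loan. A fund may rebalance in public after each confidential deal. In both cases, consecutive weight vectors can reveal the record processed between them.

Differential privacy [3] prevents this by limiting the influence of any one round on the whole sequence of weights. Jain, Kothari and Thakurta [4] named portfolio management as a motivation for private online learning. To our knowledge, however, it has remained open whether the fast rates of Vovk and Cover survive privacy.

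In this paper, we show that they do, and we determine how the private regret depends on the number of experts.

### 1.1 Our Contributions

We give an algorithm, PrivateAggregation, and prove that it is private (Theorem 1). Its regret against $N$ experts is
$$\tilde O\big(\log^{3/2}N/\varepsilon\big)\ \text{ for }\delta>0,\qquad \tilde O\big(\log^{2}N/\varepsilon\big)\ \text{ for }\delta=0$$
(Theorem 2). Theorem 4 gives matching lower bounds.

The algorithm also handles infinite classes. For $\alpha$-exp-concave losses on a convex body in $\mathbb R^d$, its regret is $\tilde O(d^{3/2}/(\alpha\varepsilon))$ for $\delta>0$, with no bound on the losses or their gradients (Theorem 3). This includes Cover's problem, for which we give a polynomial-time implementation (Proposition 3).

Our regret bounds are for oblivious adversaries. We have not optimized the powers of $\log T$, and we do not claim that the dependence on $d$ is optimal for portfolios.

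### 1.2 Related Work

Without privacy, exponential weights has regret $O(\alpha^{-1}d\log T)$ for all $\alpha$-exp-concave losses [5]. With privacy, polylogarithmic regret is known for regularized quadratic losses [4] and for strongly convex Lipschitz losses [6]. Aggregation and portfolio losses have rank-one Hessians, so these results do not apply. Portfolio losses also have unbounded gradients.

Private experts with linear losses are studied in [7, 8, 9]. The recent paper [10] obtains regret that is optimal up to polylogarithmic factors for that problem, using few experts at a time. These bounds contain $\sqrt T$, as they must for linear losses.

The closest results to ours need a good expert. Asi et al. [11] combine the sparse vector technique with the exponential mechanism to get $\tilde O(\log^{3/2}N/\varepsilon)$ and $\tilde O(\log^2N/\varepsilon)$ when some expert has zero loss. Li and Ye [12] obtain regret growing as $\sqrt{L^\star}$, where $L^\star$ is the best expert's loss. For mixable losses we remove the dependence on $L^\star$. Against adaptive adversaries and many experts, polynomial regret is unavoidable even when $L^\star=0$ [8, 12].

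Several of our tools come from earlier work.

- Our scores use the Poisson form of the Gumbel-max trick [13].
- Our dyadic recursion follows partition tree weighting [14].
- The trading identity in Lemma 3 is familiar from game-theoretic probability, for example [15].
- Shukla [16] pairs a support chosen by the sparse vector technique with tree-based aggregation, for sparse bandits. That paper and [17] screen out low queries without noise and charge the leakage to $\delta$. We do this in Proposition 3.
- The lower bounds build on packing [18] and on the Beta-prior fingerprinting argument of Steinke and Ullman [19].

## 2 Model and Preliminaries

**Notation:** For integers $a\le b$, $(a,b]$ denotes the rounds $a+1,\dots,b$. We write $\mathrm{Lap}(\rho)$ for the Laplace distribution of scale $\rho$, and $\sigma(x)=1/(1+e^{-x})$.

Let $U$ be a set of experts with a prior $\pi$. In round $t$ the learner publishes a finitely supported distribution $w_t$ on $U$. It then sees a measurable loss function $\ell_t$ and pays $\ell_t(w_t)$, where
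$$\ell_t(w)=-\ln\sum_u w(u)e^{-\ell_t(u)}$$
is the *mix loss*. For a complexity budget $\Lambda\ge1$, the regret is
$$\mathcal R(T)=\sum_{t=1}^T\ell_t(w_t)-\inf_{Q:\ \mathrm{KL}(Q\|\pi)\le\Lambda}\ \mathbb E_{u\sim Q}\sum_{t=1}^T\ell_t(u).$$
With $N$ experts, a uniform prior and $\Lambda=\max\{1,\ln N\}$, this is the regret to the best expert.

### 2.1 Model Assumptions

**Assumption 1 (Boundedness).** Every $\ell_t$ takes values in $[0,1]$.

Section 5.3 removes this assumption for exp-concave losses on convex bodies.

**Assumption 2 (Obliviousness).** The stream $\ell_1,\dots,\ell_T$ is arbitrary but fixed in advance.

By padding with zero losses, we take $T\ge2$ to be a power of two. We also take $\Lambda\le T$, since otherwise any fixed output has regret at most $\Lambda$. Throughout, $\varepsilon\in(0,1]$, $\delta\in[0,1)$, the failure probability is $\beta\in(0,1/2]$, and $\lambda=\ln(T/\beta)$.

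### 2.2 Privacy Preliminaries

**Definition 1 (Differential privacy [3, 4]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if
$$\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta$$
for all events $O$ and all streams $S,S'$ that differ in one round.

Privacy is preserved by post-processing, and the parameters add under adaptive composition. We use two further facts.

**Proposition 1 (Advanced composition [20, Theorem 3.20]).** For $\delta'>0$, an adaptive composition of $n$ mechanisms, each $(\varepsilon_0,0)$-private, is $\big(\varepsilon_0\sqrt{2n\ln(1/\delta')}+n\varepsilon_0(e^{\varepsilon_0}-1),\ \delta'\big)$-private.

**Proposition 2 (AboveThreshold [20, Theorem 3.23]).** Consider a stream of queries of sensitivity $\kappa$. Add $\mathrm{Lap}(2\kappa/\varepsilon_0)$ to a threshold and independent $\mathrm{Lap}(4\kappa/\varepsilon_0)$ to each query. Reporting the index of the first noisy query that reaches the noisy threshold is $(\varepsilon_0,0)$-private.

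We also use *tree-based aggregation* [21, 22] on streams of vectors with $\ell_1$-norm at most $2$. When a dyadic interval ends, its sum is released with independent $\mathrm{Lap}(4/\varepsilon_0)$ noise in each coordinate. Each release is $(\varepsilon_0,0)$-private. Each input enters at most $h=\log_2T+1$ releases, and each prefix sum is estimated by adding at most $h$ releases.

## 3 PrivateAggregation

The algorithm has two subroutines. SparseSelection maintains a pool $P_t$ of at most $K=O(\Lambda\lambda)$ experts. PrivatePair combines two sequences of distributions, and tournaments of its copies let the learner switch cheaply within the pool. The pool is discarded when it fills up. We will show that by then the learner has gained enough to pay for starting again.

For a sufficiently large absolute constant $C$, set
$$k=\lceil C\lambda\rceil,\qquad K=\lceil10^5k\Lambda\rceil,\qquad n_\star=(K+1)h^2,$$
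$$\varepsilon_0=\frac{\varepsilon}{2n_\star}\ \text{ if }\delta=0,\qquad \varepsilon_0=\frac{\varepsilon}{4\sqrt{n_\star\ln(2T/\delta)}}\ \text{ if }\delta>0.$$
The remaining parameters are
$$E=C\lambda/\varepsilon_0,\quad L=\log_2T+4,\quad m=200LE,\quad R_1=200Lm,\quad R=48R_1,$$
$$M=16R\,\log_2T\,\lceil\log_2(K+2)\rceil=O(\lambda^5/\varepsilon_0).$$
Note that $E\ge1$ and $M\ge\max\{100,16E\}$. Fix any expert $u_0$.

> **Algorithm 1: PrivateAggregation**
>
> 1. Run SparseSelection, which outputs $P_t$ after seeing $\ell_1,\dots,\ell_t$, for $0\le t<T$.
> 2. On each dyadic interval $I=(a,b]\subseteq(0,T]$, run a tournament: a balanced binary tree with a fresh copy of PrivatePair at each internal node. Its leaves are the point masses at $u_0$ and at the members of $P_a$. If $|I|>1$, one more leaf follows the tournament of whichever half of $I$ is in progress.
> 3. In round $t$, publish the output $w_t$ of the tournament of $(0,T]$.

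### 3.1 SparseSelection

This subroutine works in episodes. In an episode starting at time $\tau$, let
$$F_t(u)=\sum_{s\in(\tau,t]}\ell_s(u),\qquad Z_t=\int e^{-F_t/M}\,d\pi .$$
Let $\hat Z_t$ be any function of $\ell_{\tau+1},\dots,\ell_t$ with $|\ln(\hat Z_t/Z_t)|\le1/M$. The exact value will do; the slack is only for Proposition 3.

The *score* of a point $x=(u,\xi)\in U\times(0,\infty)$ is
$$y_t(x)=\ln\frac{k\,e^{-F_t(u)/M}}{\xi\,\hat Z_t}.$$
Scores have sensitivity at most $4/M$, and they rise by at most $3/M<0.1$ per round. A point in the pool stands for its expert $u$.

> **Algorithm 2: SparseSelection** (the first episode starts at $\tau=0$)
>
> 1. Empty the pool. Draw a fresh Poisson process on $U\times(0,ke^{T+7}]$ with intensity $\pi(du)\,d\xi$.
> 2. For $t=\tau,\dots,T-1$, go through the points outside the pool in order of $\xi$. Feed their scores $y_t$ to AboveThreshold, with threshold $-5$ and $\kappa=4/M$. Whenever it reports a point, admit that point and continue with a fresh AboveThreshold. Output the resulting pool as $P_t$.
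> 3. If the $K$-th admission occurs, at a time $\tau'$, stop querying, output the pool, and call the episode *full*. The next episode starts at time $\tau'+1$, if this is less than $T$.

For an episode that never becomes full, set $\tau'=T$.

### 3.2 PrivatePair

PrivatePair receives distributions $w^0_t,w^1_t$ and outputs $(1-p_t)w^0_t+p_tw^1_t$. Count time from the start of the copy, and let
$$z_t=\ell_t(w_t^0)-\ell_t(w_t^1),\qquad Y^j_t=\sum_{s\le t}z_s\mathbf 1\{|z_s|\le2^{-j}\}\quad(0\le j\le L).$$
The vector $(2^jz_s\mathbf 1\{|z_s|\le2^{-j}\})_j$ has $\ell_1$-norm at most $2$. Tree-based aggregation of these vectors, rescaled by $2^{-j}$, gives estimates $\tilde Y^j_t$, with $\tilde Y^j_0=0$.

Exponential weights on $\tilde Y^0$ alone incurs an error of first order in $z_t$, while the curvature of the mix loss repays only order $z_t^2$. We therefore add a term $v_t$ that follows the recent trend at every scale. Put $\theta_j=m2^{-j}$.

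> **Algorithm 3: PrivatePair** (anchors $a_0=\dots=a_L=0$ initially)
>
> 1. In round $t$, set $\bar p=\sigma(\tilde Y^0_{a_0}/R)$, $\bar q=\bar p(1-\bar p)$, and
> $$v_t=\sum_{j<L}(j+1)\big(\tilde Y^j_{a_{j+1}}-\tilde Y^j_{a_j}\big),\qquad p_t=\bar p+\bar q\,v_t/R_1 .$$
> 2. After round $t$, let $j^*$ be the least $j$ with $|\tilde Y^j_t-\tilde Y^j_{a_j}|\ge\theta_j$, or $j^*=L$ if there is none. Set $a_j=t$ for all $j\ge j^*$.

The anchors satisfy $a_0\le\dots\le a_L$ and $|\tilde Y^j_{a_{j+1}}-\tilde Y^j_{a_j}|<\theta_j$. Hence $|v_t|\le4m$, so $|p_t-\bar p|\le\bar q/100$ and $p_t\in[0,1]$.

## 4 Privacy Guarantees

By the choice of $\varepsilon_0$ and Proposition 1 (or basic composition if $\delta=0$), any $n_\star$ mechanisms that are $(\varepsilon_0,0)$-private compose to an $(\varepsilon/2,\delta/(2T))$-private one. Fix two streams that differ in round $s$.

**Lemma 1 (Privacy of SparseSelection).** The sequence $(P_t)$ is $(\varepsilon/2,\delta/2)$-private.

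*Proof.* Draw one Poisson process for each possible starting time, and condition on them all. An episode with a given start makes at most $K\le n_\star$ calls to AboveThreshold, so it is $(\varepsilon/2,\delta/(2T))$-private.

Split an output event according to the start $\tau$ of the last episode that starts before time $s$. The event that an episode starts at $\tau$, together with the earlier output, has the same law under both streams. Episodes starting at time $s$ or later never read $\ell_s$. So, given the earlier output, the part of the event indexed by $\tau$ is decided by post-processing a single episode. Summing the privacy inequality over at most $T$ values of $\tau$ proves the claim. ∎

**Theorem 1 (Privacy of PrivateAggregation).** The sequence $(w_t)$ is $(\varepsilon,\delta)$-private.

*Proof.* SparseSelection does not use the tournaments, so we may release all pools first. Given the pools, list the tree releases of all copies of PrivatePair in time order. Earlier releases determine every distribution used in the current round.

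Conditioned on earlier releases, a release whose interval omits round $s$ therefore has the same law under both streams. Each other release is $(\varepsilon_0,0)$-private. Round $s$ lies in $h$ tournaments, each with at most $K+1$ copies, and in at most $h$ releases of each copy. This makes at most $n_\star$ releases. Composing with Lemma 1 and post-processing gives the theorem. ∎

## 5 Regret Guarantee

Section 5.1 shows that the learner competes with switching sequences of pool members. Section 5.2 constructs a good such sequence, and Section 5.3 treats unbounded losses.

### 5.1 Utility Guarantees

Within an episode, let $\mathcal N_t(y)$ count the points with $y_t\ge y$. Let $\mathcal N^*_t(y)$ count those with $\max_{\tau\le s\le t}y_s\ge y$.

**Lemma 2 (Accuracy).** With probability at least $1-\beta$, the following hold in every copy of PrivatePair and every episode.

- (a) $|\tilde Y^j_t-Y^j_t|\le E2^{-j}$ for all $j,t$.
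- (b) Every admitted point has score at least $-6$ when admitted. For $\tau\le t<\tau'$, the pool $P_t$ contains every point with $y_t\ge-4$.
- (c) For all $a,t\in[\tau,\tau']$,
$$\mathcal N_t(0)>\mathcal N_a(1),\qquad \mathcal N_t(-4)\le61k,\qquad \mathcal N^*_t(0)\ge\mathcal N^*_t(-6)/500 .$$

*Proof.* (a) By a Chernoff bound, a sum of at most $h$ independent $\mathrm{Lap}(4/\varepsilon_0)$ variables exceeds $E$ in absolute value with probability at most $2(4/3)^he^{-C\lambda/8}$. There are $\mathrm{poly}(T,K)$ such sums, and $K=O(CT\lambda)$. So (a) fails with probability at most $\beta/3$.

For (b) and (c), draw in advance, for every possible $\tau$, the Poisson process, $K$ threshold noises, and a query noise $\nu$ for every point and time. By Assumption 2, the function $y_t(\cdot)$ is deterministic for fixed $(\tau,t)$. The scores thus form a Poisson process with intensity at most $k(Z_t/\hat Z_t)e^{-y}dy$, with equality for $y\ge-6$.

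(b) The query noise has scale $\rho=16/(M\varepsilon_0)\le1/(C\lambda)$. Call a point bad if $y_t\ge-4$ and $\nu<-1/2$, or if $y_t<-6$ and $y_t+\nu\ge-5.5$. For fixed $(\tau,t)$, the expected number of bad points is at most
$$ke^4e^{-1/(2\rho)}+k\int_{-\infty}^{-6}e^{-y}e^{(y+5.5)/\rho}\,dy=O(ke^{-C\lambda/2}).$$
Each threshold noise exceeds $1/2$ in absolute value with probability at most $e^{-C\lambda}$. With probability at least $1-\beta/3$ there are no bad points and no such thresholds, and then (b) holds.

(c) For $y\ge-6$, the count $\mathcal N^*_t(y)$ is Poisson with mean $k\mu_te^{-y}$, where
$$\mu_t=\int\max_{\tau\le s\le t}\frac{e^{-F_s/M}}{\hat Z_s}\,d\pi\ \ge\ e^{-1/M}.$$
For $y\in\{-6,-4,0,1\}$, both $\mathcal N_t(y)$ and $\mathcal N_t^*(y)$ have mean at least $k/3$. By Chernoff and union bounds, with probability at least $1-\beta/3$ all of these counts are within $10\%$ of their means. Then $\mathcal N_t(0)\ge0.89k$, $\mathcal N_a(1)\le0.41k$ and $\mathcal N_t(-4)\le61k$. Finally, $(0.9/1.1)e^{-6}>1/500$. ∎

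We work on this event from now on. In a copy of PrivatePair, the updates of $a_j$ cut time into *$j$-blocks*. These partitions are nested, and $L$-blocks are single rounds. Call a $0$-block *complete* if it ends with $j^*=0$. Only the last $0$-block can be incomplete.

**Lemma 3 (Gain from the trend).** On a complete $0$-block,
$$\sum_tv_tz_t\ge\frac{m^2}4-12Lm\sum_tz_t^2 .$$
On an incomplete one, the same holds with $-m^2/4$ in place of $m^2/4$.

*Proof.* For $I=(a,b]$, write $\Delta^j(I)=\tilde Y^j_b-\tilde Y^j_a$ and $z(I)=\sum_{t\in I}z_t$. One round changes $\tilde Y^j$ by at most $(2E+1)2^{-j}\le\theta_j$. Hence every $j$-block $I$ has $|\Delta^j(I)|\le2\theta_j$, and every $(j+1)$-block $J\subseteq I$ has $|\Delta^j(J)|\le3\theta_j$.

Fix $j<L$. On such a block $J$, the quantity $\tilde Y^j_{a_{j+1}}-\tilde Y^j_{a_j}$ is a constant $s_J$ with $|s_J|<\theta_j$. It equals the sum of $\Delta^j$ over the earlier $(j+1)$-blocks of $I$. Expanding a square gives
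$$\sum_{J\subseteq I}s_J\Delta^j(J)=\tfrac12\Delta^j(I)^2-\tfrac12\sum_{J\subseteq I}\Delta^j(J)^2. \tag{1}$$

Let
$$e_J=3E2^{-j}+\sum_{t\in J}|z_t|\mathbf 1\{|z_t|>2^{-j-1}\}.$$
By Lemma 2(a), both $|z(J)-\Delta^j(J)|$ and $|\Delta^j(J)-\Delta^{j+1}(J)|$ are at most $e_J$. Since $|\Delta^j(J)|+|\Delta^{j+1}(J)|\le4\theta_j$, we get $\Delta^j(J)^2\le\Delta^{j+1}(J)^2+4\theta_je_J$. So (1) yields
$$\sum_{J\subseteq I}s_Jz(J)\ge\tfrac12\Delta^j(I)^2-\tfrac12\sum_{J\subseteq I}\Delta^{j+1}(J)^2-3\theta_j\sum_{J\subseteq I}e_J. \tag{2}$$

Inside the given $0$-block, let $n_j$ be the number of $j$-blocks and $V_j$ the sum of $\Delta^j(I)^2$ over them. Put $V=\sum_{j<L}V_j$. Multiply (2) by $j+1\le L$ and sum over $I$ and $j<L$. Using
$$\sum_j2^{-j}\mathbf 1\{|z|>2^{-j-1}\}\le4|z|\qquad\text{and}\qquad9LE2^{-j}\theta_j=0.18\,\theta_{j+1}^2,$$
we obtain
$$\sum_tv_tz_t\ge\frac V2-\frac{LV_L}2-12Lm\sum_tz_t^2-0.18\sum_{j=1}^Ln_j\theta_j^2. \tag{3}$$

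Both $V_L$ and $n_L\theta_L^2$ are at most $Tm^24^{-L}$. The terms of scale $L$ therefore cost at most $(L/2+0.18)2^{-L-4}m^2\le0.01m^2$.

For $1\le j<L$, a $j$-block either reaches its own threshold or ends together with a $(j-1)$-block. Hence
$$n_j\theta_j^2\le V_j+\tfrac14n_{j-1}\theta_{j-1}^2 .$$
Also $n_0\theta_0^2=m^2\le V_0+\chi m^2$, where $\chi$ is $0$ for a complete block and $1$ otherwise. It follows that $\sum_{j<L}n_j\theta_j^2\le\frac43(V+\chi m^2)$. Substituting in (3),
$$\sum_tv_tz_t\ge0.26V-0.24\chi m^2-0.01m^2-12Lm\sum_tz_t^2 .$$
A complete block has $V\ge V_0\ge m^2$, and both claims follow. ∎

**Lemma 4 (Regret of PrivatePair).** The total mix loss of each copy exceeds that of either input by at most $R$.

*Proof.* The loss in round $t$ is $\ell_t(w^0_t)-g_t$, where $g_t=\ln(1-p_t+p_te^{z_t})$. For $|z|\le1$, the second derivative of $z\mapsto\ln(1-p+pe^z)$ is at least $p(1-p)/e$. Since $p_t(1-p_t)\ge0.99\bar q$,
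$$g_t\ge p_tz_t+\bar qz_t^2/6 .$$
On a complete $0$-block $I=(a,b]$, the values $\bar p,\bar q$ are constant. Lemma 3 and $12Lm/R_1<1/6$ give
$$\sum_{t\in I}g_t\ge\bar p\,z(I)+\frac{\bar qm^2}{4R_1}.$$

Let $\Phi(y)=R\ln(1+e^{y/R})$, so that $\Phi'(\tilde Y^0_a)=\bar p$. Both $Y^0_a$ and $Y^0_b$ lie within $3m$ of $\tilde Y^0_a$, and $|z(I)|\le3m$. In that range $\Phi''\le e^{3m/R}\bar q/R$, so $|\Phi'-\bar p|\le4m\bar q/R$. Therefore
$$\Phi(Y^0_b)-\Phi(Y^0_a)\le\bar p\,z(I)+\frac{12\bar qm^2}R\le\sum_{t\in I}g_t .$$
On an incomplete block this holds up to an additive $\bar qm^2/(2R_1)\le m$. Summing over blocks,
$$\sum_tg_t\ge\Phi\Big(\sum_tz_t\Big)-R\ln2-m\ge\max\Big\{0,\sum_tz_t\Big\}-R. \qquad∎$$

This argument is pathwise, so it applies when the inputs are outputs of other copies.

A *link* is a nonempty interval $(a,b]$ with an expert $u$ that either equals $u_0$ or belongs to $P_t$ for all $a\le t<b$. Its *cost* is $M/4+\sum_{t\in(a,b]}\ell_t(u)$.

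**Lemma 5 (Switching).** For every partition of $(0,T]$ into links, $\sum_t\ell_t(w_t)$ is at most their total cost.

*Proof.* By Lemma 4, a tournament loses at most $R'=R\lceil\log_2(K+2)\rceil$ more than any of its leaves. Suppose there are $r$ links, and split each into at most $2\log_2T$ dyadic intervals. These intervals are the leaves of a subtree of the dyadic tree with fewer than $4r\log_2T$ nodes.

At each leaf of the subtree, compare the tournament with the link's expert. At each internal node, compare it with the tournaments of the two halves. The total overhead is at most $4rR'\log_2T=rM/4$. ∎

### 5.2 Regret bounds under Boundedness

Many of the points that come near the admission threshold go on to climb well above it. Following these climbs makes a full episode profitable.

**Lemma 6 (Episodic regret).** Let $\mathrm{KL}(Q\|\pi)\le\Lambda$. In any episode, $(\tau,\tau']$ can be partitioned into links of total cost at most $\mathbb E_QF_{\tau'}+M(\Lambda+2)$. In a full episode, the cost can be made at most $\mathbb E_QF_{\tau'}-M$.

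*Proof.* Let $\tau\le a<b\le\tau'$. By Lemma 2(b), a point $x$ whose score is at least $-4$ throughout $[a,b]$ defines a link on $(a,b]$. Define its *profit* as $y_b(x)-y_a(x)-1/4$. Its cost is then $M\ln(\hat Z_a/\hat Z_b)$ minus $M$ times its profit.

The Gibbs variational inequality gives $-M\ln Z_{\tau'}\le\mathbb E_QF_{\tau'}+M\Lambda$. Since $Z_\tau=1$, a partition with total profit $G$ has cost at most
$$\mathbb E_QF_{\tau'}+M\Lambda+2-MG. \tag{4}$$

Call such a link a *climb* if $y_a(x)\le-3.9$ and $y_b(x)\ge0$. A climb has profit at least $3.65$. Suppose a point has score at least $0$ at time $b$, and was last below $-4$ at time $c-1<b$. Scores rise by less than $0.1$ per round, so $c<b$ and $(c,b]$ is a climb.

*Every $(a,b]\subseteq(\tau,\tau']$ has a partition with profit at least $-5/4$.* We use induction on $b-a$; the empty interval is trivial. Since $\mathcal N_b(0)>\mathcal N_a(1)$, some point has $y_b\ge0$ and $y_a<1$. If its score stays at least $-4$ on $[a,b]$, this single link suffices. Otherwise it gives a climb $(c,b]$ with $a<c<b$, and we apply the induction hypothesis to $(a,c]$. With (4), this proves the first claim.

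*A full episode has many disjoint climbs.* By Lemma 2(b), $\mathcal N^*_{\tau'}(-6)\ge K$. By Lemma 2(c), at least $K/500$ points reach score $0$ by time $\tau'$. At most $61k$ of them start with score at least $-4$, and each of the others gives a climb.

No time belongs to more than $61k$ of these climbs, because $\mathcal N_t(-4)\le61k$. Greedy coloring by left endpoint thus splits them into $61k$ families of disjoint intervals. One family has size
$$r\ge\frac{K/500-61k}{61k}\ge3\Lambda-1\ge2\Lambda .$$
Use these $r$ climbs, and fill the at most $r+1$ gaps as above. The profit is
$$G\ge3.65r-1.25(r+1)\ge4.8\Lambda-1.25\ge\Lambda+2 .$$
Now (4) gives the second claim. ∎

**Theorem 2 (Regret under boundedness).** Under Assumptions 1 and 2, with probability at least $1-\beta$,
$$\mathcal R(T)\le3M\Lambda=\begin{cases}O\big(\Lambda^{3/2}\lambda^7\sqrt{\ln(2/\delta)}\,/\varepsilon\big)&\text{if }\delta>0,\\[2pt] O\big(\Lambda^2\lambda^8/\varepsilon\big)&\text{if }\delta=0.\end{cases}$$

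*Proof.* Partition each episode by Lemma 6. After a full episode, cover round $\tau'+1$ with $u_0$, at cost at most $1+M/4\le M$. A full episode and this extra round thus cost no more than the loss of $Q$ on the same rounds. At most one episode is not full. Lemma 5 gives $\mathcal R(T)\le M(\Lambda+2)\le3M\Lambda$.

For the rates, substitute $M=O(\lambda^5/\varepsilon_0)$, $n_\star=O(\Lambda\lambda^3)$ and $\ln(2T/\delta)=O(\lambda\ln(2/\delta))$. ∎

A loss is *$\eta$-mixable* if, for every weighting $w$ of the experts' predictions, some prediction has loss at most $-\eta^{-1}\ln\sum_uw(u)e^{-\eta\,\mathrm{loss}(u)}$ on every outcome.

**Corollary 1.** For an $\eta$-mixable loss with values in $[0,B]$, private weights achieve the regret of Theorem 2 multiplied by $B'=\max\{B,1/\eta\}$.

*Proof.* By Jensen's inequality the loss is $(1/B')$-mixable. Run Algorithm 1 on the losses divided by $B'$, and predict using $w_t$. ∎

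As an example, take squared-loss regression with features in $[-1,1]^d$, labels in $[-1,1]$, and $s$-sparse comparators in the unit $\ell_1$-ball. Rounding coefficients toward zero to multiples of $1/(sT)$ adds at most $4$ to the total loss and gives $\ln N=O(s\log(dT))$. The loss is $\frac18$-exp-concave, so we may publish the mean of $w_t$. For $\delta>0$ the regret is $\tilde O((s\log d)^{3/2}/\varepsilon)$, with no condition on the design.

### 5.3 Regret bounds without Boundedness

Let $\mathcal K\subset\mathbb R^d$ be a convex body. The learner now publishes $x_t\in\mathcal K$ and pays $f_t(x_t)$. We assume only that $c_t=e^{-\alpha f_t}:\mathcal K\to[0,\infty)$ is concave and not identically zero.

Cover's problem is the case where $\mathcal K$ is a simplex, $\alpha=1$ and $c_t(x)=\langle r_t,x\rangle$. The price relatives $r_t$ are arbitrary nonnegative nonzero vectors.

**Theorem 3 (Regret without boundedness).** There is an $(\varepsilon,\delta)$-private algorithm such that, for every fixed sequence, with probability at least $1-\beta$,
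$$\sum_tf_t(x_t)-\inf_{x\in\mathcal K}\sum_tf_t(x)\le\frac{3M\Lambda\ln((d+1)T)+4}{\alpha},\qquad\Lambda=d\ln(2T).$$
This is $\tilde O(d^{3/2}/(\alpha\varepsilon))$ for $\delta>0$ and $\tilde O(d^2/(\alpha\varepsilon))$ for $\delta=0$, up to polylogarithmic factors in $d,T,1/\beta$ and, when $\delta>0$, $1/\delta$.

*Proof.* Let $\bar x$ be the centroid of $\mathcal K$. The Minkowski–Radon inequality states that $\bar x-(x-\bar x)/d\in\mathcal K$ for every $x\in\mathcal K$. Concavity and nonnegativity then give $c_t(x)\le(d+1)c_t(\bar x)$.

Put $\phi(u)=(1-1/T)u+\bar x/T$, so that $c_t(\phi(u))\ge c_t(\bar x)/T$. With $B=\ln((d+1)T)>1$, the losses
$$\ell_t(u)=\frac1B\ln\frac{(d+1)c_t(\bar x)}{c_t(\phi(u))}$$
lie in $[0,1]$. Run Algorithm 1 on them, with $\pi$ uniform on $\mathcal K$, and publish $x_t=\sum_uw_t(u)\phi(u)$. Privacy follows from Theorem 1. Since $c_t^{1/B}$ is concave,
$$\ln\frac{(d+1)c_t(\bar x)}{c_t(x_t)}\le B\,\ell_t(w_t).$$

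For a comparator $x$, we use the usual shrinking argument [5]. Let $Q$ be uniform on $(1-1/T)x+\mathcal K/T$. Then $\mathrm{KL}(Q\|\pi)=d\ln T$, and $c_t(\phi(u))\ge(1-1/T)^2c_t(x)$ on the support of $Q$. Theorem 2 and $-2T\ln(1-1/T)\le4$ finish the proof. ∎

Algorithm 2 has exponentially many points, but few of them matter. As in efficient non-private portfolios [23], we use log-concave sampling. Specifically, let $\psi:\Delta\to[0,T]$ be an evaluable convex function on a simplex $\Delta$. The density proportional to $e^{-\psi}$ can be sampled to total variation error $\gamma$ with $\mathrm{poly}(d,T,\ln(1/\gamma))$ evaluations and arithmetic operations [24].

**Proposition 3 (Efficient portfolios).** For Cover's problem and $\delta>0$, the algorithm of Theorem 3 can be simulated with an expected $\mathrm{poly}(d,T,1/\varepsilon,\ln(1/(\beta\delta)))$ arithmetic operations. The simulation is $(\varepsilon,\delta+8\beta)$-private and meets the regret bound with probability at least $1-3\beta$.

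*Proof.* Let $\pi_t$ have density $e^{-F_t/M}/Z_t$ with respect to $\pi$. It is log-concave. First suppose that we can sample it exactly.

*Normalizers.* We have $Z_s/Z_{s-1}=\mathbb E_{\pi_{s-1}}e^{-\ell_s/M}$. Estimate each ratio by an independent average of $O(M^2T^2\ln(T/\gamma))$ samples, and multiply. The result is unbiased for $Z_t$ and lies in $[e^{-T},1]$. By Hoeffding's inequality, it is within a factor $e^{1/M}$ of $Z_t$ with probability at least $1-\gamma$. Use one such estimate as $\hat Z_t$.

We compare with the ideal algorithm that replaces inaccurate estimates by $Z_t$. After fixing the estimator's coins, Theorems 1 and 3 apply to it.

*Screening.* Query only the points of $S_t=\{y_t\ge-6\}$. By Lemma 2(b), on every stream this changes the output with probability at most $\beta$.

*Generating points.* The intensity measure of $S_t$ is $ke^6Z_t/\hat Z_t$. Draw $\mathrm{Poisson}(2ke^6)$ candidates. Keep each with probability $\min\{1,Z'/(2\hat Z_t)\}$, where $Z'$ is a fresh estimate of $Z_t$. When $\hat Z_t$ is accurate, the overall probability of keeping a candidate is within $\gamma e^T$ of $Z_t/(2\hat Z_t)$.

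For each kept candidate, draw $u\sim\pi_t$, and draw $\xi$ uniformly from $(0,ke^6e^{-F_t(u)/M}/\hat Z_t]$. Discard it if it lies in an earlier $S_s$ of the episode. Up to the error just noted, this generates the Poisson process on the part of $S_t$ not yet explored.

Take $\gamma$, and the error of the actual sampler, to be $\beta e^{-T}$ divided by a sufficiently large polynomial. The expected running time is polynomial, and the output is within total variation $2\beta$ of the ideal one on every stream. This adds $2\beta$ to the failure probability and $2\beta(1+e^\varepsilon)\le8\beta$ to $\delta$. ∎

## 6 Lower Bounds

Define the private minimax regret for $N$ experts by
$$\mathcal R^*_{\varepsilon,\delta}(N,T)=\inf_{\mathcal A}\ \sup_{\ell_1,\dots,\ell_T\in[0,1]^N}\ \mathbb E\Big[\sum_t\ell_t(w_t)-\min_i\sum_t\ell_t(i)\Big],$$
where $\mathcal A$ ranges over all $(\varepsilon,\delta)$-private learners. In our hard instances, a random half of the experts is retired after each stage. The learner must then keep finding new good experts, and each discovery costs privacy.

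**Theorem 4 (Lower bounds).** There are absolute constants $c,N_0>0$ such that the following hold for $N\ge N_0$ and $\varepsilon\in(0,1]$.

1. If $T\ge\ln^2N/\varepsilon$, then $\mathcal R^*_{\varepsilon,0}(N,T)\ge c\ln^2N/\varepsilon$.
2. If $T\ge\ln^{3/2}N/\varepsilon$ and $\delta\le\varepsilon/\sqrt{\ln N}$, then $\mathcal R^*_{\varepsilon,\delta}(N,T)\ge c\ln^{3/2}N/\varepsilon$.

*Proof.* Let $J=\lfloor\frac15\log_2N\rfloor$, and choose $N_0$ so that $J\ge400$. We use a random stream, drawn in advance, with $J$ stages of $n$ rounds each. All later losses are zero.

Expert $i$ has an independent lifetime $D_i$ with $\Pr[D_i\ge j]=2^{1-j}$. It is *alive* in stage $j$ if $D_i\ge j$, and it has loss $1$ when it is not alive. All losses will be in $\{0,1\}$, so
$$\ell_t(w)=-\ln\big(1-(1-1/e)\langle w,\ell_t\rangle\big)\ge0.63\langle w,\ell_t\rangle. \tag{5}$$

*Part 1.* Take $n=\lfloor J/(10\varepsilon)\rfloor$. Each expert is independently *good* with probability $4^{-J}$. Its loss is $0$ when it is good and alive, and $1$ otherwise. Since $N\ge2^{5J}$, some expert has zero total loss except with probability at most $e^{-2^J}$.

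In each stage $j$, pick a uniformly random round $t$ and sample $I_j\sim w_t$. Let $H$ count the stages in which $I_j$ is good and alive. Let $G$ count the distinct good experts among $I_1,\dots,I_J$. When a good, living expert is first sampled, its remaining lifetime is independent of the past. Counting the current stage, that lifetime has mean $2$. Hence $\mathbb EH\le2\,\mathbb EG$.

If the learner is instead run on the all-zero stream, its samples are independent of the good set, and
$$\Pr[G\ge J/8]\le2^J4^{-J^2/8}.$$
The real stream differs from the all-zero one in at most $nJ$ rounds. Applying privacy once per round, on the real stream
$$\Pr[G\ge J/8]\le e^{J^2/10}\,2^{J-J^2/4}\le1/8 .$$
So $\mathbb EG\le J/4$ and $\mathbb EH\le J/2$. By (5), the expected regret is at least $nJ(0.315-e^{-2^J})=\Omega(J^2/\varepsilon)$.

*Part 2.* Take $n=\lfloor\sqrt J/(20\varepsilon)\rfloor\ge1$ and $T_0=nJ$. Draw independent $p_i\sim\mathrm{Beta}(J,J)$, and then independent $X_{t,i}\sim\mathrm{Bernoulli}(p_i)$ for $t\le T_0$. A living expert $i$ has loss $X_{t,i}$.

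The Beta density is at least $(4x(1-x))^{J-1}$. Integrating over $[1/16,1/8]$ gives $\Pr[p_i\le1/8]\ge2^{-3J-1}$. So, except with probability at most $e^{-2^J}$, some expert with $p_i\le1/8$ lives throughout. The best expert therefore has expected loss at most $0.126\,T_0$.

Let $s_j$ be the average of $w_t$ over stage $j$, with the coordinates of retired experts set to zero. Put
$$v=\frac1J\sum_js_j,\qquad A=\mathbb E\sum_iv_i\big(\tfrac12-p_i\big).$$
Given $(p,D)$, the weights $w_t$ are independent of $X_t$. By (5), the learner's expected loss is thus at least $0.63\,T_0(1/2-A)$. It suffices to show $A\le1/10$, since the regret is then at least $T_0/8=\Omega(J^{3/2}/\varepsilon)$.

First, retirement forces $v$ to be spread out. For $j\le j'$,
$$\mathbb E\langle s_j,s_{j'}\rangle\le\mathbb E\sum_is_{j,i}\mathbf 1\{D_i\ge j'\}\le2^{j-j'}.$$
Hence $\mathbb E\|v\|_2^2\le3/J$.

Second, $v$ is independent of $p$ given $(X,D)$, and
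$$\mathbb E[p_i\mid X,D]=\frac{J+\sum_tX_{t,i}}{2J+T_0}.$$
Multiplying by $v_i$, taking expectations and rearranging gives
$$2JA=\sum_{t\le T_0}\mathbb E\langle v,p-X_t\rangle. \tag{6}$$

Fix $t$, and let $v'$ be obtained by running the learner with $X_t$ resampled. Put $W=\langle v,p-X_t\rangle$ and $W'=\langle v',p-X_t\rangle$, both in $[-1,1]$. Given $(p,D)$, the vector $v'$ is independent of $X_t$. So $\mathbb EW'=0$ and $\mathbb EW'^2\le\frac14\mathbb E\|v\|_2^2\le1/J$.

The two streams differ in one round. Integrating the privacy inequality over the tails of the positive and negative parts of $W$ gives
$$\mathbb EW\le\mathbb EW'+(e^\varepsilon-1)\,\mathbb E|W'|+2\delta\le\frac{4\varepsilon}{\sqrt J},$$
where we used $\delta\le\varepsilon/\sqrt J$. By (6), $A\le2n\varepsilon/\sqrt J\le1/10$. ∎

Together with Theorem 2 at $\beta=1/T$, this shows that in the stated ranges the minimax regret is $\tilde\Theta(\log^2N/\varepsilon)$ under pure privacy and $\tilde\Theta(\log^{3/2}N/\varepsilon)$ under approximate privacy.
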